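# A Short Proof of the Sample Complexity of Learning Multi-Value Opinions in Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many users must be sampled to learn how far $k$ ordered opinions have spread in a directed social network. Shinoda, Sakurai, and Oyama showed that the Natarajan and Graph dimensions of this problem both equal the size $d$ of a largest node set containing no chain of $k$ nodes. They then obtained upper and lower bounds on the number of samples from a general theorem on multiclass learning. We give a shorter, self-contained proof. We first derive the dimension formula from the fact that a nondecreasing map of $\{0,\ldots,k-1\}$ to itself has a fixed point. We next analyze the learner that simply propagates the opinions it has observed. At most $d$ samples determine its output, so one union bound shows that $5(d+\log(1/\delta))/\varepsilon$ samples suffice. This removes a factor $\log(1/\varepsilon)$ from the original upper bound and matches the lower bound up to a constant.

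**Keywords:** PAC Learning · Social Network · Fixed Point · Sample Compression

## 1 Introduction

When an announcement is revised several times, different users of a social network end up holding different versions of it. If users forward the newest version they know, the version number can only increase along an edge. The sender can use this constraint to estimate the state of the whole network from a small random sample.

Shinoda et al. [11] studied this task in the probably approximately correct (PAC) framework. Their main result (Theorem 5 of [11], with the dimension formula in their Proposition 1) is that the number of samples needed for error $\varepsilon$ and failure probability $\delta$ satisfies

$$C_1\frac{d+\log(1/\delta)}{\varepsilon}\le m_L(\varepsilon,\delta)\le C_2\frac{d\log(1/\varepsilon)+\log(1/\delta)}{\varepsilon}. \tag{1}$$

Here $d$ is a combinatorial parameter of the network, equal to both the Natarajan and the Graph dimension.

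Their proof has two substantial steps. The first shows that a chain of $k$ nodes cannot be shattered. It builds a subset of the chain by a recursion with five cases, passes to a pointwise minimal hypothesis, and reaches a contradiction by induction. The second invokes a theorem of Daniely et al. [7], which rests on Vapnik-Chervonenkis (VC) theory.

We simplify both steps. In the first, the subset is given by one formula, and the contradiction is that a nondecreasing map would have no fixed point. A reader willing to quote [7], as Shinoda et al. do, needs only our Proposition 1. In the second, we replace VC theory by a direct analysis of one learner. This gives a stronger upper bound without Sauer's lemma, symmetrization, or any shattering dimension. None of our proofs relies on a cited theorem.

Section 2 describes earlier work and the ideas we borrow. Sections 3 and 4 give the definitions and the model. Section 5 contains the whole proof of the main result. Section 6 applies the same argument to the other result of [11], the comparison with the binary model.

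## 2 Previous Work

Conitzer et al. introduced PAC learning of binary opinions in networks [6]. Shinoda et al. extended it to $k$ ordered opinions [11]. We keep their construction of a shattered set, which is the easy half of the dimension formula. In Section 6 we also use their decomposition of a labeling into thresholds.

Predicting the largest label observed below a point is a standard rule in monotone ordinal classification; see Ben-David et al. [3]. It is the multi-valued form of the closure algorithm, studied for example by Auer and Ortner [2]. Littlestone and Warmuth derived error bounds from sample compression [9]. Bousquet et al. removed the logarithmic factor from those bounds for stable compression schemes [5]. The division into $2d$ blocks in our Lemma 1 is their argument. Our lower bound follows the classical method of Blumer et al. [4] and Ehrenfeucht et al. [8].

For learners allowed to output functions outside the hypothesis class, the factor $\log(1/\varepsilon)$ in (1) can already be removed by general theory. Aden-Ali et al. bounded the sample complexity by the density of the one-inclusion hypergraph [1]. Simon and Szörényi bounded that density by the Graph dimension [12], and Pabbaraju recently bounded it by the Daniely–Shalev-Shwartz dimension [10]. This route needs the dimension formula, hypergraph orientations, and a vote among many predictors.

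The fixed point fact we use is the simplest case of the Knaster-Tarski theorem [13]. What we add is its application to the Graph dimension, and the observation that propagation is a stable compression scheme whose size is at most the parameter $d$ of [11].

## 3 PAC Learning

This section fixes the notation. All logarithms are natural.

### 3.1 PAC learning for multiple labels

Let $V$ be a non-empty set, let $W=\{0,1,\ldots,k-1\}$ with $k\ge2$, and let $\mathcal H\subseteq W^V$ be a hypothesis class. A labeling $f\in\mathcal H$ and a distribution $\mathcal D$ on $V$ are unknown. The learner sees $m$ independent samples from $\mathcal D$ with their labels under $f$, and returns some $h\in\mathcal H$. We measure its error by

$$L_{\mathcal D,f}(h)=P_{\mathcal D}(f(x)\ne h(x))\qquad\text{or}\qquad l_{\mathcal D,f}(h)=E_{\mathcal D}|f(x)-h(x)|.$$

Let $m_L(\varepsilon,\delta)$ be the least $m$ for which some learner achieves $L_{\mathcal D,f}(h)\le\varepsilon$ with probability at least $1-\delta$ for every $f$ and $\mathcal D$. Define $m_l(\varepsilon,\delta)$ in the same way from $l_{\mathcal D,f}$. A superscript $(k)$ indicates the number of labels when needed. The set $V$ may be infinite. If it is uncountable, we make the usual assumption that the functions and events below are measurable.

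### 3.2 Graph and Natarajan dimensions

**Definition 1. (Graph dimension)** A finite set $U\subseteq V$ is *G-shattered* if there is $g:U\to W$ such that, for every $T\subseteq U$, some $h\in\mathcal H$ agrees with $g$ at every point of $T$ and at no point of $U\setminus T$. The supremum of the sizes of such sets is $d_G(\mathcal H)$.

**Definition 2. (Natarajan dimension)** A finite set $U\subseteq V$ is *N-shattered* if there are $g_1,g_2:U\to W$, different at every point, such that, for every $T\subseteq U$, some $h_T\in\mathcal H$ equals $g_1$ on $T$ and $g_2$ on $U\setminus T$. The supremum of the sizes of such sets is $d_N(\mathcal H)$.

Taking $g=g_1$ shows that $d_N(\mathcal H)\le d_G(\mathcal H)$.

## 4 Problem Setting

The network is a directed graph $G=(V,E)$ known to the learner. Write $u\preceq v$ if $u=v$ or a directed path leads from $u$ to $v$. The class $\mathcal H$ consists of the *monotone* labelings, those satisfying

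$$u\preceq v\quad\Longrightarrow\quad f(u)\le f(v). \tag{2}$$

Nodes that can reach each other always have the same label. As in [11], we merge them, which changes neither the dimensions nor the sample complexity. Thus $\preceq$ is a partial order, and we write $\prec$ for its strict form.

A *$k$-chain* is a sequence $u_0\prec u_1\prec\cdots\prec u_{k-1}$. Define

$$d=\sup\{\,|U| : U\subseteq V\text{ is finite and contains no }k\text{-chain}\,\}. \tag{3}$$

Shinoda et al. describe $d$ by forbidding edge sequences of length $k-1$ inside $U$. These edges must be taken in the transitive closure of $G$, as in (3).

*Example 1.* Let $G$ be the path $a\to b\to c$ and let $k=2$. The set $\{a,c\}$ contains no edge of $G$. It is nevertheless not shattered, because $h(a)=1$ forces $h(c)=1$. Formula (3) gives the correct value $d=1$.

We use one construction throughout. For a finite set $S\subseteq V$ and a $W$-valued function $f$ defined at least on $S$, the *propagation of $f$ from $S$* is

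$$f_S(v)=\max\{\,f(u):u\in S,\ u\preceq v\,\},\qquad\max\emptyset=0. \tag{4}$$

By transitivity, $f_S\in\mathcal H$. If $f$ is monotone on $S$, then $f_S=f$ on $S$. In particular, every monotone labeling of $S$ extends to a member of $\mathcal H$.

## 5 Dimensions and Sample Complexity in Directed Graphs

### 5.1 The dimension formula

**Proposition 1.** *For the class $\mathcal H$ defined by (2),*

$$d_N(\mathcal H)=d_G(\mathcal H)=d. \tag{5}$$

The idea is that a $k$-chain has as many nodes as there are labels, so a hypothesis acts on it as a map of $W$ to itself.

*Proof.* Since $d_N(\mathcal H)\le d_G(\mathcal H)$, two inequalities remain.

(i) $d\le d_N(\mathcal H)$. Let $U$ be finite with no $k$-chain. Following [11], let $\beta(u)$ be the largest $j$ for which $U$ contains a chain $u_0\prec\cdots\prec u_j=u$. Then $0\le\beta\le k-2$, and $u\prec v$ implies $\beta(u)+1\le\beta(v)$. Any choice of $\beta(u)$ or $\beta(u)+1$ at each $u\in U$ is therefore monotone, and it extends to $V$ by (4). Hence $U$ is N-shattered.

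(ii) $d_G(\mathcal H)\le d$. Suppose that a set G-shattered with the function $g$ contains a chain $u_0\prec\cdots\prec u_{k-1}$. Take the hypothesis $h$ corresponding to

$$T=\{\,u_i:g(u_i)\ne i\,\}.$$

If $u_i\in T$, then $h(u_i)=g(u_i)\ne i$. If $u_i\notin T$, then $h(u_i)\ne g(u_i)=i$. So the nondecreasing map $\varphi(i)=h(u_i)$ of $W$ to itself has no fixed point.

Let $i$ be the largest element of $W$ with $\varphi(i)\ge i$, which exists because $\varphi(0)\ge0$. Then $\varphi(\varphi(i))\ge\varphi(i)$, so maximality gives $\varphi(i)=i$, a contradiction. □

*Example 2.* On the path $a\to b\to c$ with $k=3$, let $g=(1,1,2)$. Comparing it with $(0,1,2)$ gives $T=\{a\}$. The conditions $h(a)=1$ and $h(b)\ne1$ force $h(b)=h(c)=2$, so $h$ cannot differ from $g$ at $c$.

### 5.2 The number of samples

**Theorem 1.** *Suppose that $d<\infty$ and that $G$ is not strongly connected. For $0<\varepsilon\le1/8$ and $0<\delta\le1/4$,*

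$$\frac1{48}\cdot\frac{d+\log(1/\delta)}{\varepsilon}\le m_L(\varepsilon,\delta)\le5\cdot\frac{d+\log(1/\delta)}{\varepsilon}. \tag{6}$$

*The upper bound holds for every $G$ with $d<\infty$ and all $\varepsilon,\delta\in(0,1)$.*

Since $\log(1/\varepsilon)>1$ for $\varepsilon\le1/8$, this implies (1), with constants independent of $G$ and $k$. The side conditions exclude degenerate cases that are left implicit in [11] and in which (1) itself fails. If $G$ is strongly connected, one sample determines $f$. As $\varepsilon,\delta\to1$, the right-hand side of (1) tends to $0$, although one sample is still needed.

For the upper bound, the learner returns $f_S$, where $S$ is the set of sampled nodes.

**Lemma 1.** *Let $d<\infty$, let $f\in\mathcal H$, and draw $m=2dt$ samples, where $t$ is a positive integer. For every $s>0$,*

$$P\bigl(L_{\mathcal D,f}(f_S)>s\bigr)\le4^d e^{-dts}. \tag{7}$$

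*Proof.* For each label $j\ge1$, take the minimal nodes of $\{u\in S:f(u)=j\}$, and let $B$ be the set of all these nodes. Along a chain in $B$, the label strictly increases within $\{1,\ldots,k-1\}$. So $B$ has no $k$-chain, and $|B|\le d$. Every $u\in S$ with $f(u)>0$ has some $b\preceq u$ in $B$ with the same label. Hence

$$f_{S'}=f_S\qquad\text{whenever }B\subseteq S'\subseteq S. \tag{8}$$

Following [5], divide the sample sequence into $2d$ consecutive blocks of length $t$. For a fixed set $I$ of $d$ blocks, let $S(I)$ be the set of nodes in them. Let $F_I$ be the event that $f_{S(I)}$ has error greater than $s$ but labels all $dt$ samples in the other blocks correctly. Those samples are independent of $f_{S(I)}$, so $P(F_I)\le e^{-dts}$.

Since $|B|\le d$, some $I$ satisfies $B\subseteq S(I)$. For this $I$, (8) gives $f_{S(I)}=f_S$, which labels every sample correctly. Thus, if $f_S$ has error greater than $s$, one of the $\binom{2d}{d}\le4^d$ events $F_I$ occurs. □

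*Proof of Theorem 1.* (i) *Upper bound.* In Lemma 1, take $s=\varepsilon$ and $t=\lceil(d\log4+\log(1/\delta))/(d\varepsilon)\rceil$. The failure probability is at most $\delta$, and

$$m=2dt\le\frac{2d\log4+2\log(1/\delta)}{\varepsilon}+2d\le5\cdot\frac{d+\log(1/\delta)}{\varepsilon}. \tag{9}$$

(ii) *Lower bound.* We choose a set $U$ of $n\ge d/2$ nodes, a node $z\notin U$, and hypotheses $h_T$ $(T\subseteq U)$ that N-shatter $U$ and all agree at $z$. If $d\ge2$, take an N-shattered set of size $d$ from Proposition 1 and split off one node as $z$. If $d=1$, take nodes $u\not\preceq z$, put $U=\{u\}$, and use the zero function and the indicator of $\{v:u\preceq v\}$.

Let $\mathcal D$ give mass $1-4\varepsilon$ to $z$ and $4\varepsilon/n$ to each node of $U$. Suppose that a learner meets the $(\varepsilon,\delta)$ requirement with $m$ samples, and let $N$ count the samples that fall in $U$.

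Fix a sample sequence with $N<n/2$. The set $R$ of unsampled nodes of $U$ has mass greater than $2\varepsilon$. The targets $h_T$ and $h_{T\triangle R}$ give the same training set and differ everywhere on $R$, so the learner's error exceeds $\varepsilon$ for at least one of them. The learner therefore fails for at least half of all $T$. Averaging over $T$ and the sample sequence gives $P(N<n/2)\le2\delta$. Consequently,

$$\sqrt\delta\ge2\delta\ge P(N=0)=(1-4\varepsilon)^m\ge e^{-8\varepsilon m},$$

and, by Markov's inequality with $E N=4\varepsilon m$,

$$\frac12\ge2\delta\ge P(N<n/2)\ge1-\frac{8\varepsilon m}{n}.$$

The first line gives $\log(1/\delta)\le16\varepsilon m$, and the second gives $d\le2n\le32\varepsilon m$. Adding them completes the proof. □

If $d=\infty$, part (ii) applies with arbitrarily large $n$, so no finite number of samples suffices.

## 6 Comparison between Binary and Multi-valued Models

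This section is not needed for the main result. Let $w$ be the value of (3) for $k=2$, that is, the width of the partial order. As observed in [11], the level sets of $\beta$ are antichains, so

$$w\le d\le(k-1)w.$$

By Theorem 1, $k$ opinions therefore need at most $O(k-1)$ times as many samples as two opinions under the error $L_{\mathcal D,f}$. For the error $l_{\mathcal D,f}$, Shinoda et al. obtained a factor of about $(k-1)\log(k-1)$. Lemma 1 shows that this logarithm is also unnecessary.

**Theorem 2.** *Let $k\ge3$. Under the assumptions of (6),*

$$\frac{k-1}{96}\cdot\frac{w+\log(1/\delta)}{\varepsilon}\le m_l^{(k)}(\varepsilon,\delta)\le10(k-1)\cdot\frac{w+\log(1/\delta)}{\varepsilon}. \tag{10}$$

Theorem 3 of [11] compares $m_l^{(k)}(\varepsilon,\delta)$ with $m_l^{(2)}(\frac{\varepsilon}{k-1},\delta)$ from below and with $m_l^{(2)}(\frac{\varepsilon}{k-1},\frac{\delta}{k-1})$ from above. Theorems 1 and 2 recover both comparisons up to absolute constants, and show that the lower one gives the true order.

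*Proof.* (i) *Upper bound.* For $1\le j\le k-1$, let $f^j$ be the indicator of $\{f\ge j\}$, which is a monotone binary labeling. By (4), $(f_S)^j=(f^j)_S$. Since $|f-h|=\sum_j|f^j-h^j|$,

$$l_{\mathcal D,f}(f_S)=\sum_{j=1}^{k-1}L_j,\qquad\text{where }L_j=L_{\mathcal D,f^j}\bigl((f^j)_S\bigr).$$

Draw $2wt$ samples and put $Z_j=2^{-w}\exp(wtL_j/2)$. Lemma 1 for binary labels gives $P(Z_j>y)\le y^{-2}$ for $y\ge1$, so $E Z_j\le2$. By convexity of the exponential,

$$E\exp\left(\frac{wt\,l_{\mathcal D,f}(f_S)}{2(k-1)}\right)\le\frac{2^w}{k-1}\sum_{j=1}^{k-1}E Z_j\le4^w.$$

Markov's inequality now gives $P(l_{\mathcal D,f}(f_S)>\varepsilon)\le4^we^{-wts}$ with $s=\varepsilon/(2(k-1))$. Choosing $t$ as for (9), with $w$ and $s$ in place of $d$ and $\varepsilon$, proves the bound.

(ii) *Lower bound.* To learn a monotone binary labeling $f$, run a $k$-valued learner on $(k-1)f$. From its output $h$, return the indicator of $\{h\ge(k-1)/2\}$, which is monotone. Wherever this indicator is wrong, $|h-(k-1)f|\ge(k-1)/2$. Hence

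$$m_l^{(k)}(\varepsilon,\delta)\ge m_L^{(2)}\left(\frac{2\varepsilon}{k-1},\delta\right),$$

and Theorem 1 applies because $2\varepsilon/(k-1)\le1/8$. □

## 7 Conclusion

We gave a self-contained proof of the sample complexity theorem of Shinoda et al. First, a fixed point argument replaced the case analysis in the dimension formula. Next, the minimal sampled nodes of each positive label were shown to contain no $k$-chain, which led directly to an upper bound of the optimal order. The same estimate removed the factor $\log(k-1)$ from the comparison with the binary model.

The argument assumes that the network is known and that all reported opinions are correct. A direction for future work is to find an equally direct analysis when either assumption fails.

## References

1. Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., Zhivotovskiy, N.: Optimal PAC bounds without uniform convergence. In: Proceedings of the 64th IEEE Symposium on Foundations of Computer Science (FOCS-2023) (2023)
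2. Auer, P., Ortner, R.: A new PAC bound for intersection-closed concept classes. Machine Learning **66**, 151–163 (2007)
3. Ben-David, A., Sterling, L., Pao, Y.-H.: Learning and classification of monotonic ordinal concepts. Computational Intelligence **5**, 45–49 (1989)
4. Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.K.: Learnability and the Vapnik-Chervonenkis dimension. Journal of the ACM **36**, 929–965 (1989)
5. Bousquet, O., Hanneke, S., Moran, S., Zhivotovskiy, N.: Proper learning, Helly number, and an optimal SVM bound. In: Proceedings of the 33rd Conference on Learning Theory (COLT-2020). arXiv:2005.11818 (2020)
6. Conitzer, V., Panigrahi, D., Zhang, H.: Learning opinions in social networks. In: Proceedings of the 37th International Conference on Machine Learning (ICML-2020). pp. 2122–2132 (2020)
7. Daniely, A., Sabato, S., Ben-David, S., Shalev-Shwartz, S.: Multiclass learnability and the ERM principle. Journal of Machine Learning Research **16**, 2377–2404 (2015)
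8. Ehrenfeucht, A., Haussler, D., Kearns, M., Valiant, L.: A general lower bound on the number of examples needed for learning. Information and Computation **82**, 247–261 (1989)
9. Littlestone, N., Warmuth, M.K.: Relating data compression and learnability. Manuscript (1986)
10. Pabbaraju, C.: The optimal sample complexity of multiclass and list learning. arXiv:2604.24749 (2026)
11. Shinoda, M., Sakurai, Y., Oyama, S.: Sample complexity of learning multi-value opinions in social networks. In: PRIMA 2022: Principles and Practice of Multi-Agent Systems. LNCS, vol. 13753, pp. 192–207 (2022)
12. Simon, H.U., Szörényi, B.: One-inclusion hypergraph density revisited. Information Processing Letters **110**, 341–344 (2010)
13. Tarski, A.: A lattice-theoretical fixpoint theorem and its applications. Pacific Journal of Mathematics **5**, 285–309 (1955)
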